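\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\begin{document}

\title{A Short Proof of the Outer Bound for Long Variable Length Codes
over the Two-User Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Musy's outer bound for variable
length codes over a two-user discrete memoryless multiple-access channel,
where each message is decoded at its own random time. As in the original
proof, the error probability tends to zero and the expected decoding
times tend to infinity. One application of the chain rule over a fixed
horizon handles all three rate constraints and both decoding orders. A few
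lines of wringing then show that the inputs are nearly independent, given a
little side information, while both decoders are running. This closes a
gap in the original argument. A channel with four input letters per user
shows that the bound is false without the growth of the decoding times.
\end{abstract}

\section{Introduction}
In this paper, we consider two transmitters that send infinite codewords
over a discrete memoryless multiple-access channel. The receiver decodes
message $j$ at a stopping time $N_j$, and the rate of this message is its
size in nats divided by $E[N_j]$. The main theorem of Musy
\cite[Theorem 3]{Musy} is an outer bound on the resulting rate pairs. It
says that no code does better than operating in the block code capacity
region until time $N=\min(N_1,N_2)$ and at single-user capacity
afterwards.

The proof in \cite{Musy} expands the information carried by stopped output
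sequences into infinite sums. It does so separately before and after time
$N$, pays for the entropy of the random lengths, and joins the two parts by
a case analysis on which decoder stops first. We avoid these steps by
telling the receiver in advance how to correct its decisions. This costs
only the usual Fano term, and it makes a message known exactly as soon as
its decoder stops. What is left is the block code converse with one more
conditioning variable, the set of decoders still running.

One step of \cite{Musy} also needs repair. The proof of its Lemma~1 treats
the two inputs at time $i$ as independent given $\{N\ge i\}$. This event
depends on both messages, and the independence can fail. We restore it
approximately by revealing a few input letters. This is the wringing
technique of Dueck \cite{Dueck} and Ahlswede \cite{Ahlswede}, and our
Lemma~\ref{lem:wring} is Dueck's argument applied to a stopping time.
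Noorzad, Effros and Langberg \cite{NEL} similarly combine wringing with
continuity to show that cooperation of vanishing rate does not increase
the average-error sum capacity. For feedback of vanishing rate, see
Sarwate and Gastpar \cite{SG}.

Converses are also known in two neighboring settings. Liu and Erkip
\cite{LE} determine the region for deterministic decoding times, where the
dependence just described does not arise. Truong and Tan \cite{TT} treat
the Gaussian channel with one common stopping time. We know of no proof
other than that of \cite{Musy} for general discrete memoryless channels
with two random decoding times.

The last step of the proof in \cite{Musy} lets $E[N_1]$ and $E[N_2]$ tend
to infinity. This growth is part of the alternative definition of
achievability in \cite[Appendix B]{Musy}, but not of
\cite[Definition 1]{Musy}, and that paper leaves its necessity unsettled.
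We assume it as well, and we show by an example that the theorem is false
without it. We make no other assumption on the finite channel or on the
distribution of the decoding times.

Section II fixes the definitions, and Section III proves the outer bound.
Section IV gives the example, and Section V notes what changes with
feedback.

\section{Definitions}
The channel $p(y|x_1,x_2)$ has finite alphabets $\mathcal X_1$,
$\mathcal X_2$ and $\mathcal Y$. Logarithms are natural. The messages
$W_1,W_2$ are independent, and $W_j$ is uniform on $\{1,\dots,M_j\}$. At
time $i\ge1$, transmitter $j$ sends $X_{ji}=x_{ji}(W_j)$. We write
$\bW=(W_1,W_2)$ and $\bX_i=(X_{1i},X_{2i})$. Memorylessness means that
\begin{equation}\label{eq:dmc}
\Pr(Y_i=y\mid \bW,Y^{i-1})=p(y|X_{1i},X_{2i}).
\end{equation}

A \emph{variable length code} consists of these encoders, two stopping
times $N_1,N_2$ of the output sequence with $0<E[N_j]<\infty$, and two
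decisions $g_j(Y^{N_j})$. Its error probability $P_e$ is the probability
that $g_j(Y^{N_j})\ne W_j$ for some $j$. Put $N=\min(N_1,N_2)$.

\begin{definition}\label{def:region}
Let $r_1,r_2\in[0,1]$ and $s\ge0$ satisfy $r_2=sr_1$. A nonnegative pair
$(R_1,R_2)$ belongs to $\mathcal C_{r_1,r_2}$ if there is a sequence of
codes such that, for $j=1,2$,
\[
\log M_j\ge R_jE[N_j],\qquad E[N]\ge r_jE[N_j],
\]
and along which $P_e\to0$ and $E[N_j]\to\infty$.
\end{definition}

Throughout, $J$ is a nonempty subset of $\{1,2\}$. We write
$W_J=(W_j)_{j\in J}$, and likewise for inputs. For any joint distribution
$\pi$ of the inputs, define
\[
F_J(\pi)=I(X_J;Y|X_{J^c}),\qquad F_0(\pi)=I(X_1;X_2).
\]
Let $C_j$ be the maximum of $F_{\{j\}}$ over product distributions.
Conditioning on the value of the other input shows that
$F_{\{j\}}(\pi)\le C_j$ for every $\pi$, whether or not it is a product.

\section{Outer Region}
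The proof rests on two lemmas. The first is the block code converse,
adapted to random decoding times.

\begin{lemma}\label{lem:chain}
Fix a code and an integer $m\ge1$, and put $\epsilon_j=P_e+\Pr(N_j>m)$.
For every $J$ and every function $U$ of $\bW$,
\begin{multline*}
\sum_{j\in J}\Big((1-\epsilon_j)\log M_j-\log2-C_jE[N_j-N]\Big)\\
\le H(U)+\sum_{i=1}^m\Pr(N\ge i)\,I(X_{Ji};Y_i|X_{J^ci},U,N\ge i).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
Let $D_j=0$ if decoder $j$ stops by time $m$ with the correct answer, and
let $D_j=W_j$ otherwise. Since $\Pr(D_j\ne0)\le\epsilon_j$, we have
$H(D_j)\le\log2+\epsilon_j\log M_j$. Put $G=(U,D_J,W_{J^c})$. The pair
$(G,Y^m)$ determines $\bW$, so $H(\bW,Y^m)\le H(G,Y^m)$. Expanding both
sides by the chain rule and using \eqref{eq:dmc} gives
\begin{multline}\label{eq:chain}
\sum_{j\in J}\big(\log M_j-H(D_j)\big)\\
\le H(U)+\sum_{i=1}^m\big[H(Y_i|G,Y^{i-1})-H(Y_i|\bX_i)\big].
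\end{multline}

Let $A_i=\{j:N_j\ge i\}$, which is a function of $Y^{i-1}$, and let
\[
V_i=\big(U,\;A_i,\;(X_{ji})_{j\notin J\cap A_i}\big).
\]
Then $V_i$ is a function of $(G,Y^{i-1})$. Indeed, $G$ contains $W_j$ for
$j\notin J$, and for $j\in J\setminus A_i$ the message $W_j$ equals
$g_j(Y^{N_j})$ if $D_j=0$ and $D_j$ otherwise. Also, $V_i$ is a function of
$(\bW,Y^{i-1})$, so by \eqref{eq:dmc} the law of $Y_i$ given $(\bX_i,V_i)$
is that of the channel. Hence the $i$th bracket in \eqref{eq:chain} is at
most
\[
H(Y_i|V_i)-H(Y_i|\bX_i,V_i)=I(\bX_i;Y_i|V_i).
\]

Split this quantity according to the value of $A_i$. The event
$A_i=\{1,2\}$ is $\{N\ge i\}$, and it contributes the $i$th term in the
statement. The event $A_i=\{j\}$ with $j\in J$ contributes at most
$C_j\Pr(N<i\le N_j)$, since $V_i$ then contains the other input. These
terms sum over $i$ to at most $C_jE[N_j-N]$. In the remaining cases $V_i$
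contains both inputs, and the contribution is zero.
\end{IEEEproof}

The second lemma chooses $U$ so that the inputs in the last sum are nearly
independent.

\begin{lemma}\label{lem:wring}
For every code, every integer $m\ge1$ and every $\delta>0$, there is a
function $U$ of $\bW$ such that
\[
H(U)\le\delta^{-1}\log(m+1)\log(|\mathcal X_1||\mathcal X_2|)
\]
and, for $1\le i\le m$,
\[
\Pr(N\ge i)\,I(X_{1i};X_{2i}|U,N\ge i)\le\delta.
\]
\end{lemma}

\begin{IEEEproof}
Let $L=\min(N,m)$. Choose $S\subseteq\{1,\dots,m\}$ to minimize
\[
H\big(L\,\big|\,(\bX_k)_{k\in S}\big)+\delta|S|,
\]
and put $U=(\bX_k)_{k\in S}$. Comparing $S$ with the empty set gives
$\delta|S|\le\log(m+1)$, and hence the bound on $H(U)$. Comparing $S$ with
$S\cup\{i\}$ gives $I(\bX_i;L|U)\le\delta$.

Since $U$ consists of a function of $W_1$ and a function of $W_2$, we have
$I(X_{1i};X_{2i}|U)=0$. The indicator $\lambda_i$ of $\{N\ge i\}$ is a
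function of $L$. The quantity to be bounded is therefore at most
\begin{align*}
I(X_{1i};X_{2i}|U,\lambda_i)&\le I(X_{1i};X_{2i},\lambda_i|U)\\
&=I(X_{1i};\lambda_i|U,X_{2i})\\
&\le I(\bX_i;L|U)\le\delta.
\end{align*}
\end{IEEEproof}

\begin{theorem}\label{th:outer}
\emph{(Outer bound of \cite{Musy})}
Let $(R_1,R_2)\in\mathcal C_{r_1,r_2}$ in the sense of
Definition~\ref{def:region}, so that the expected decoding times tend to
infinity. Then there is a distribution
$p(q)p(x_1|q)p(x_2|q)p(y|x_1,x_2)$ with $|\mathcal Q|\le2$ for which
\begin{align*}
R_1&\le r_1I(X_1;Y|X_2,Q)+(1-r_1)C_1,\\
R_2&\le r_2I(X_2;Y|X_1,Q)+(1-r_2)C_2,\\
sR_1+R_2&\le r_2I(X_1,X_2;Y|Q)\\
&\qquad+s(1-r_1)C_1+(1-r_2)C_2.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:chain} with $J=\{j\}$, $U$ constant and $m\to\infty$ gives
$(1-P_e)\log M_j\le\log2+C_jE[N_j]$. Hence $R_j\le C_j$. If
$r_2=sr_1=0$, this already proves the theorem, with any product
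distribution that attains $C_1$.

So assume $r_1,r_2>0$, and put $a_j=C_j-(C_j-R_j)/r_j$. After division by
$r_1$, $r_2$ and $r_2$ respectively, the three inequalities read
\begin{equation}\label{eq:goal}
\sum_{j\in J}a_j\le I(X_J;Y|X_{J^c},Q)\quad\text{for all }J.
\end{equation}

For each code in the sequence let $n=E[N]$. Then $E[N_j]\le n/r_j$ and
$n\to\infty$. Take $U$ from Lemma~\ref{lem:wring} with
$m=\lceil n^{4/3}\rceil$ and $\delta=n^{-2/3}$. Then $H(U)=o(n)$ and
$m\delta=o(n)$, and Markov's inequality gives
$\epsilon_j\le P_e+n/(r_jm)\to0$. Once $\epsilon_j\le1$, we get from
$R_j\le C_j$ that
\begin{align}
(1-\epsilon_j)&\log M_j-C_jE[N_j-N]\nonumber\\
&\ge nC_j-(C_j-R_j+\epsilon_jR_j)E[N_j]\nonumber\\
&\ge na_j-o(n).\label{eq:left}
\end{align}

The map $F=(F_0,F_{\{1\}},F_{\{2\}},F_{\{1,2\}})$ is continuous on the
simplex of input distributions. The convex hull $\mathcal K$ of its range
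is therefore compact, and it contains $0$, the image of a point mass. Let
$\pi_{i,u}$ be the law of $\bX_i$ given $\{N\ge i,U=u\}$, and set
\[
v=\frac1n\sum_{i=1}^m\sum_u\Pr(N\ge i,U=u)\,F(\pi_{i,u}),
\]
omitting events of probability zero. The weights sum to at most one, so
$v\in\mathcal K$. By \eqref{eq:dmc}, the last sum in
Lemma~\ref{lem:chain} equals $nv_J$. The two lemmas and \eqref{eq:left}
thus give
\[
\sum_{j\in J}a_j\le v_J+o(1),\qquad 0\le v_0\le m\delta/n=o(1).
\]

Along a subsequence, $v$ converges to a point of $\mathcal K$, that is, to
a finite mixture $\sum_qp(q)F(\pi_q)$ with all $p(q)>0$. Its coordinate $0$
vanishes, so every $\pi_q$ is a product distribution. Its other
coordinates are the right sides of \eqref{eq:goal}, which proves
\eqref{eq:goal} with a finite $\mathcal Q$. The reduction to
$|\mathcal Q|\le2$ is the usual one for the block code capacity region
\cite[Ch.~4]{EK}, and it is written out in the Appendix.
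\end{IEEEproof}

\section{Comments on the Outer Region}
The following example shows that the growth condition in
Definition~\ref{def:region} cannot be removed.

\begin{proposition}\label{prop:example}
There are a channel and a code with $P_e=0$ and $N_1=N_2$ whose sum rate
exceeds $I(X_1,X_2;Y|Q)$ for every $p(q)p(x_1|q)p(x_2|q)$.
\end{proposition}

\begin{IEEEproof}
Let both input alphabets be $\mathbb Z_4$. The output is $(X_1,X_2)$ if
$X_2-X_1\in\{0,1\}$, and it is an erasure $*$ otherwise. The function
$\phi(t)=-t\log t$ satisfies $\phi\le1/e$ and
$\phi(ab)=b\phi(a)+a\phi(b)$. For independent inputs with laws $p_1$ and
$p_2$, it follows that
\begin{align*}
H(Y)&=\phi(\Pr(Y=*))\\
&\quad+\sum_x\phi(p_1(x))\big(p_2(x)+p_2(x+1)\big)\\
&\quad+\sum_x\phi(p_2(x))\big(p_1(x)+p_1(x-1)\big)\le\frac5e.
\end{align*}
Hence $I(X_1,X_2;Y|Q)\le5/e<1.84$.

Now take uniform messages in $\mathbb Z_4$. Send $(W_1,W_2)$ at time~1 and
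$(W_1,W_2+2)$ at time~2. Exactly one of these two outputs is erased, and
the other reveals both messages. Stopping at the unerased output gives
$P_e=0$ and $E[N]=3/2$. The sum rate is $\frac23\log16>1.848$.
\end{IEEEproof}

This code meets \cite[Definitions 1 and 2]{Musy} with $r_1=r_2=s=1$, and it
violates the third inequality of Theorem~\ref{th:outer}. It also exhibits
the dependence mentioned in the introduction. Given $N\ge2$, the pair
$\bX_2$ is uniform on the eight unerased inputs, so
$I(\bX_2;Y_2|N\ge2)=\log8>5/e$. No product distribution gives this much
information. The proof of \cite[Lemma 1]{Musy} therefore needs an
additional step, which Lemma~\ref{lem:wring} supplies here.

It is argued heuristically in \cite[Appendix B]{Musy} that the growth
condition is automatic when the zero-error capacity is zero. For the
zero-error capacity of block codes, this is not so. In the example, erase
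each output independently with a further probability $\eta>0$, and repeat
the two-letter codewords periodically. The zero-error capacity is now
zero, and the bound $I(X_1,X_2;Y|Q)\le5/e$ still holds by data processing.
Yet $P_e=0$ and $E[N]=\frac32+\frac{2\eta}{1-\eta}$, so the violation
persists for small $\eta$.

The growth condition is automatic for positive rates when every transition
probability is at least some $\gamma>0$. In that case $M_j\ge2$. If decoder
$j$ stops on some string of length at most $k$, then with probability at
least $\gamma^k/2$ this string is received and the decision is wrong. Thus
$P_e<\gamma^k/2$ forces $N_j>k$, and $P_e\to0$ implies $E[N_j]\to\infty$.

\section{Concluding Remarks}
The absence of feedback was used only in Lemma~\ref{lem:wring}. If $X_{ji}$
is a function of $(W_j,Y^{i-1})$, the proof of Lemma~\ref{lem:chain} is
unchanged. Running the proof of Theorem~\ref{th:outer} with $U$ constant
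then gives \eqref{eq:goal} for a mixture of arbitrary joint distributions
$\pi_q$. Each $F_J=H(Y|X_{J^c})-H(Y|X_1,X_2)$ is concave in $\pi$, so the
mixture can be replaced by the single distribution $\sum_qp(q)\pi_q$. Under
the same growth condition, this proves the feedback outer bound stated at
the end of \cite{Musy}.

\appendix[The Cardinality of $\mathcal Q$]
Suppose that real numbers $a_1,a_2$ satisfy \eqref{eq:goal} for a finite
mixture of product distributions, and denote the right sides by $v_1$,
$v_2$ and $v_{12}$. Call
\[
\big(I(X_1;Y|X_2),I(X_2;Y)\big),\quad\big(I(X_1;Y),I(X_2;Y|X_1)\big)
\]
the corners of a product distribution $\pi$. Independence gives
$I(X_j;Y)\le F_{\{j\}}(\pi)$. Hence each corner $c$ satisfies
$\sum_{j\in J}c_j\le F_J(\pi)$ for all $J$, and $v_{12}\le v_1+v_2$. Let
$\Gamma\subset\mathbb R^2$ be the compact set of all corners of all product
distributions.

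Move $(a_1,a_2)$ towards $(v_1,v_2)$ until its coordinates sum to $v_{12}$.
It then lies on the segment from $(v_1,v_{12}-v_1)$ to $(v_{12}-v_2,v_2)$.
Both endpoints are averages of corners, so the point is in the convex hull
of $\Gamma$. Move it in the direction $(1,1)$ as far as this hull allows.
The resulting point $b$ satisfies $b_j\ge a_j$ and lies on a supporting
line of the hull. It is thus a convex combination of points of $\Gamma$ on
that line, and hence of two of them. Let $Q$ select the two corresponding
product distributions with these weights. Then $b$ satisfies
\eqref{eq:goal} for this binary $Q$, and so does $(a_1,a_2)$.

\end{document}
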